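# Pathwise Derivatives for Mixture Weights: Path Dependence and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jankowiak and Karaletsos differentiate samples from a mixture with respect to its weights by transporting mass between pairs of components. We ask whether the result is the derivative of any sampler, and give two answers. First, for their Normal mixtures with shared covariance this holds exactly when the means are collinear. Otherwise, arbitrarily small oscillations of the weights approximate every orientation- and measure-preserving diffeomorphism of the affine span of the means. Second, for any finite set of smooth positive components, divergence-free corrections that do not depend on the weights turn the pairwise construction into an exact reparameterization. The reason is that, in dimension at least two, one smooth change of variables makes the direction of a sample uniform under all the components at once. The weights then act on a single scalar coordinate.

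## 1 Introduction

Variational inference and many related algorithms follow noisy gradients of an expectation $\mathcal L=\mathbb E_{q_\theta}[f(z)]$, with $z\in\mathbb R^D$. A velocity field that satisfies the transport equation

$$\partial_\theta q_\theta+\nabla\cdot(q_\theta v^\theta)=0\tag{1}$$

and suitable boundary conditions gives the unbiased estimator $\nabla f\cdot v^\theta$ [1, 2]. Differentiating an invertible sampler $z=\mathcal T(\epsilon;\theta)$ produces such a field. Jankowiak and Karaletsos [1] instead solve Eqn. 1 directly, obtaining closed-form fields for the weights of several mixture families. Is there nevertheless a sampler behind those fields?

The question has a geometric form. Let a cloud of particles follow the fields while the weights run around a loop. The distribution of the cloud is restored at the end, but the fields come from a sampler only if each particle is restored too.

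We show that the pairwise construction of [1] realizes both extremes. With mass moved along the segments between Normal means, as in [1], loops can rearrange the particles in essentially any way. With mass moved along suitably twisted rays, every particle returns. Such rays exist for any number of components, which need not belong to a common family.

Sec. 2 fixes notation, and Secs. 3 and 4 present the two results. Sec. 5 compares them with earlier work, Sec. 6 gives two examples, and Sec. 7 lists open questions. Proofs are in the supplementary materials.

## 2 Background

### 2.1 Pairwise Mass Transport

Let $q_1,\dots,q_K$ be smooth positive probability densities on $\mathbb R^D$. For $a\in\mathbb R^K$ write $q_a=\sum_ja_jq_j$. The weights $\pi$ lie in the open simplex $\Pi$, whose vertices we call $\delta_j$.

The construction of [1, Sec. 4.1] starts from smooth *fluxes* $J^{jk}=-J^{kj}$ that do not depend on $\pi$ and satisfy

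$$\nabla\cdot J^{jk}=q_k-q_j.\tag{2}$$

To a direction $a$ with $\sum_ja_j=0$ it assigns the velocity field

$$v_a=\frac{J_a}{q_\pi},\qquad J_a=\sum_{j,k}a_j\pi_kJ^{jk}.\tag{3}$$

The choice $a=\pi_j(\delta_j-\pi)$ gives the field $v^{\ell_j}=\pi_j\sum_k\pi_kJ^{jk}/q_\pi$ for the $j$-th softmax logit. A *null solution* is a field $X$ with $\nabla\cdot(q_\pi X)=0$.

### 2.2 Reparameterizations and Loops

For a path $c$ of weights, let $T_c$ be the solution map of $\dot z=v_{\dot c}(c,z)$. We say that the fields *come from a reparameterization* if there is a random variable $\mathcal T(\epsilon;\pi)\sim q_\pi$, continuously differentiable in $\pi$, with $\partial_a\mathcal T=v_a(\pi,\mathcal T)$. When the flows are complete, uniqueness for ordinary differential equations makes this equivalent to $T_c=\mathrm{id}$ for every loop.

Small loops are governed by the Lie brackets of the vector fields $\mathcal D_a=\partial_a+v_a\cdot\nabla$ on $(\pi,z)$-space. Using $\partial_aq_\pi=-\nabla\cdot J_a$ and the product rule gives

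$$q_\pi[\mathcal D_a,\mathcal D_b]=\partial_aJ_b-\partial_bJ_a+\sum_i\partial_{z_i}\frac{(J_a)_iJ_b-(J_b)_iJ_a}{q_\pi}.\tag{4}$$

For a reparameterization this expression vanishes.

By a *bracket* we mean an iterated Lie bracket of at least two of the $\mathcal D_a$. Brackets have no $\pi$-component. Like the $\mathcal D_a$, they preserve the measure $q_\pi(z)\,d\pi\,dz$, so they are null solutions.

## 3 Path Dependence for Mixtures of Normals

Consider Normal components with a shared covariance. After whitening, $q_j(z)=\gamma(z-\mu_j)$, where $\gamma$ is the standard Normal density. The flux of [1, Sec. 4.2] is parallel to $\mu_j-\mu_k$. With its sign and centering fixed by Eqn. 2, it is

$$J^{jk}(z)=(\mu_j-\mu_k)\int_0^1\gamma\big(z-\mu_k-w(\mu_j-\mu_k)\big)\,dw.\tag{5}$$

Coordinates orthogonal to the affine span of the means neither move nor affect the motion, so we discard them. If the means are collinear, what remains is the univariate inverse-CDF reparameterization. The following theorem covers every other case.

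**Theorem 1.** *Suppose the means affinely span $\mathbb R^D$, with $D\ge2$, and use Eqns. 3 and 5. Let $U\subset\Pi$ be open and connected, and let $\pi,\pi'\in U$. For every orientation-preserving diffeomorphism $F$ of $\mathbb R^D$ that carries $q_\pi$ to $q_{\pi'}$, there are polygonal paths $c_n$ in $U$ from $\pi$ to $\pi'$ such that $T_{c_n}\to F$, with all derivatives, uniformly on compact sets.*

Every $T_c$ is itself a diffeomorphism of this kind. The set $U$ may be arbitrarily small, and no genericity is required of the means. In the plane three components suffice, which is the least possible number.

The proof shows that the brackets span a dense subspace of all smooth null solutions, in the same topology. It continues the weights analytically to negative values, where the brackets have simple asymptotics.

One consequence is that samples which are carried along and never redrawn lose all memory of their starting points.

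**Corollary 2.** *In the setting of Theorem 1, let $U$ be convex and let $\pi^0,\pi^1,\dots$ be i.i.d. with a positive density on $U$. Draw $\mathbf z^0\sim q_{\pi^0}^{\otimes N}$, and obtain $\mathbf z^{i+1}$ by moving all $N$ particles of $\mathbf z^i$ along the segment from $\pi^i$ to $\pi^{i+1}$. For every bounded measurable $g$, almost surely,*

$$\frac1n\sum_{i<n}g(\pi^i,\mathbf z^i)\longrightarrow\mathbb E\,g(\pi^0,\mathbf z^0).$$

Under a reparameterization with frozen noise, the limit would in general depend on that noise.

## 4 Reparameterizations for Arbitrary Mixtures

We now allow general components and ask whether other solutions of Eqn. 2 avoid path dependence.

### 4.1 Parallel fluxes

The two estimators of cost $\mathcal O(KD)$ in [1] have fluxes of the form $J^{jk}=J^j-J^k$. In this case $J_a=\sum_ja_jJ^j$ does not depend on the weights, and there is a simple criterion.

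**Proposition 3.** *Let $J^{jk}=J^j-J^k$. If at every point the vectors $J^{jk}$ lie on one line through the origin, then Eqn. 4 vanishes. Conversely, suppose the $q_j$ are linearly independent and real-analytic, and the $J^{jk}$ are real-analytic and integrable. If Eqn. 4 vanishes on an open set of weights, then at every point the $J^{jk}$ lie on one such line.*

We should therefore look for a single family of curves, each of which carries the same mass under all $K$ components. For the zero-mean scale mixtures of [1], the rays from the origin have this property.

### 4.2 A common family of curves

Every finite mixture has the same property after a change of variables. Let $\mathbb S$ be the unit sphere and $|\mathbb S|$ its area. Put $\rho_j(r,\omega)=|\mathbb S|\,r^{D-1}q_j(r\omega)$.

**Theorem 4.** *Let $D\ge2$ and let $q_1,\dots,q_K$ be any smooth positive probability densities. There is an orientation-preserving diffeomorphism $\Psi$ of $\mathbb R^D$, with $|\Psi(x)|=|x|$, such that the densities $p_j=(q_j\circ\Psi)\det\nabla\Psi$ satisfy*

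$$|\mathbb S|\int_0^\infty r^{D-1}p_j(r\omega)\,dr=1\qquad\text{for all }j\text{ and all }\omega\in\mathbb S.\tag{6}$$

*If $\int_0^\infty\|\rho_j(r,\cdot)\|_{C^n(\mathbb S)}\,dr<\infty$ for all $j$ and $n$, then $\Psi$ can be taken to be the identity outside a ball.*

The last condition holds for multivariate Normal and $t$-distributions with arbitrary locations and scale matrices.

### 4.3 The resulting estimator

**Corollary 5.** *For $D\ge2$, one can add smooth, divergence-free, weight-independent terms to any fluxes satisfying Eqn. 2 so that Eqn. 3 comes from a reparameterization. For Normal components with arbitrary covariances, the corrected fields can be chosen with $|v^{\ell_j}|\le C$ uniformly in $\pi$ and $z$. If $t$-components are also allowed, the bound is $C(1+|z|)$.*

The sampler draws $\omega$ uniformly from $\mathbb S$ and, independently, $\xi$ uniformly from $(0,1)$. It returns

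$$\mathcal T(\omega,\xi;\pi)=\Psi(r\omega),\qquad\text{where}\quad|\mathbb S|\int_0^rs^{D-1}p_\pi(s\omega)\,ds=\xi\tag{7}$$

and $p_\pi=\sum_j\pi_jp_j$. For every $K$ and $D$, the weights enter through this one scalar equation.

## 5 Related Work

The transport formulation of pathwise gradients is from [2], and Eqns. 2, 3 and 5 are from [1]. Reparameterizations of mixtures already exist: the triangular maps in [3, 4] use $D$ conditional CDFs. In general all of these CDFs, and the associated fluxes, depend on the weights. Corollary 5 needs one weight-dependent coordinate and no weight-dependent flux.

The work closest to Theorem 1 is that of Abdelgalil and Georgiou on loops of optimal transport maps. Loops of Normal distributions generate the rotations in whitened coordinates [5]. On a compact manifold, loops through the space of all smooth positive densities generate the identity component of the measure-preserving diffeomorphisms, a result obtained first approximately and then exactly [6, 7]. Theorem 1 is approximate, but it uses a prescribed estimator and an arbitrarily small piece of a finite-dimensional family.

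Our passage from Lie brackets to approximation of diffeomorphisms is standard in geometric control; see [8, 9] for other systems with finitely many controls. The idea of generating volume-preserving fields from shears is due to Andersén [10]; see also [11]. What is new in Theorem 1 is the determination of the Lie algebra for Eqn. 5.

Theorem 4 is a smooth form of Fisher's "problem of the Nile", which asks for regions having the same probability under several distributions. Measurable solutions for finitely many distributions are classical [12, 13]. For two distributions, needle decompositions give balanced straight segments almost everywhere [14]. We know of no earlier result giving a smooth family of balanced curves for arbitrary $K$. Our proof combines rapid oscillation, as in convex integration [15], with a correction of Jacobians in the spirit of [16].

## 6 Examples

### 6.1 Three Normals in the plane

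For three non-collinear means, path dependence can be removed explicitly. Place the origin at their circumcenter, so that the three components have the same average $\bar q$ over each centered circle. Let $e^{w\Omega}$ be rotation by $w$ full turns, and set

$$J^j(z)=-\Omega z\int_0^1w\,q_j(e^{w\Omega}z)\,dw.$$

Integration by parts gives $\nabla\cdot J^j=\bar q-q_j$, so $J^j-J^k$ solves Eqn. 2. These fluxes are parallel, and their trajectories stay on circles. By Proposition 3 the flows commute, so every particle returns. For the same mixture, the fluxes of Eqn. 5 fall under Theorem 1.

### 6.2 The variance of parallel fluxes

Parallel fluxes can have larger variance. Take $K=D+1$, $\mu_1=0$ and $\mu_{i+1}=\varepsilon e_i$. Let $V$ be the matrix with columns $v_{\delta_{i+1}-\delta_1}$. Unbiasedness for the test functions $z_1,\dots,z_D$ means $\mathbb EV=\varepsilon I$, and the total variance for these functions is $\mathbb E\|V\|_F^2-\varepsilon^2D$.

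With parallel fluxes $V$ has rank at most one, so $\|V\|_F\ge|\operatorname{tr}V|$. The total variance is then at least $\varepsilon^2(D^2-D)$. With Eqn. 5 we have $V=\varepsilon I+\mathcal O(\varepsilon^2)$ in $L^2(q_\pi)$ for fixed $D$ and $\pi$, so the total variance is $\mathcal O(\varepsilon^4)$.

## 7 Discussion

Null solutions leave the mean of a gradient estimator unchanged, yet they can change the group generated by loops from trivial to dense. Two quantitative questions remain open. Theorem 1 gives no bound on the length of the paths. Theorem 4 is an existence result, and we have not optimized the cost of computing $\Psi$ or the variance it produces. It would be useful to know how close parallel fluxes can come to the lower bound in Sec. 6.2.

## A Supplementary Materials: Overview

Sec. B proves Theorem 1 and Corollary 2. Sec. C, which does not use Sec. B, proves the results of Sec. 4.

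In Sec. B, closures refer to convergence of all derivatives on compact sets. The continuous linear functionals for this topology are the compactly supported distributions. We write $\phi$ and $\Phi$ for the univariate standard Normal density and CDF, and $\bar\Phi=1-\Phi$.

## B Mixtures of Normals

For $\pi$ in the closed simplex, let $\mathfrak h_\pi$ be the closed linear span of the brackets evaluated at $\pi$. It is a Lie algebra of null solutions for $q_\pi$. We determine it first at a vertex and then in the interior.

### B.1 Moving brackets between weights

The fields $\mathcal D_a$ are real-analytic on the open set

$$\mathcal E=\Big\{(\pi,z):\textstyle\sum_j\pi_j=1,\ q_\pi(z)>0\Big\},$$

in which negative weights are allowed. Write $T^*X=(\nabla T)^{-1}X\circ T$.

**Lemma 6.** *Let $\pi$ be in the closed simplex. Suppose that for every $z$ the trajectory $(\pi+\tau a,T_\tau z)$ of $\mathcal D_a$ exists in $\mathcal E$ for $0\le\tau\le\tau_1$. Then $T_\tau^*(X|_{\pi+\tau a})\in\mathfrak h_\pi$ for every bracket $X$ and all such $\tau$.*

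*Proof.* Let a compactly supported distribution $\Lambda$ annihilate $\mathfrak h_\pi$. The function $\tau\mapsto\Lambda(T_\tau^*X)$ is analytic near $[0,\tau_1]$. Its $n$-th derivative at zero is $\Lambda((\operatorname{ad}\mathcal D_a)^nX|_\pi)=0$. It therefore vanishes identically, and the Hahn–Banach theorem gives the claim. ∎

We use two kinds of trajectories.

*Edges.* Choose orthonormal coordinates with $\mu_1=0$ and $\mu_2=\lambda e_1$, where $\lambda>0$. Let $\pi=(1-t)\delta_1+t\delta_2$. Only $z_1$ moves, with velocity

$$W=\frac{\bar\Phi(z_1-\lambda)-\bar\Phi(z_1)}{-G_t'(z_1)},\qquad G_t(z_1)=(1-t)\bar\Phi(z_1)+t\bar\Phi(z_1-\lambda).$$

The particle that starts at $x$ thus satisfies

$$G_t(z_1)=\bar\Phi(x_1).\tag{8}$$

For $0\le t\le1$, the function $G_t$ decreases from 1 to 0. For $t>1$ it first increases from 1 and then decreases to 0. In both cases it takes each value in $(0,1)$ exactly once, with negative derivative. The trajectories therefore exist in $\mathcal E$ for all $t\ge0$.

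At $t=1$ the map is translation by $\mu_2-\mu_1$, which is also true if the two means coincide. Applying Lemma 6 in both directions shows that all the $\mathfrak h_{\delta_j}$ are translates of one algebra $\mathfrak h$ of null solutions for $\gamma$.

*Segments to a vertex.* Let $\pi\in\Pi$, $a=\delta_1-\pi$ and $\mu_1=0$. By antisymmetry the flux is constant along the segment. It equals $q_1Y$, where

$$Y(z)=-\sum_k\pi_k\mu_k\int_0^1e^{w\mu_k\cdot z-w^2|\mu_k|^2/2}\,dw.$$

The velocity is $Y$ times a positive factor at most $1/\pi_1$. Since $\nabla Y$ is negative semidefinite, $|Y|$ does not increase along a trajectory. Every trajectory thus has bounded speed and exists for $0\le\tau\le1$.

### B.2 Three components

Fix three non-collinear means, relabeled $\mu_1,\mu_2,\mu_3$. When the other weights vanish, the motion involves only two coordinates, so we work in the plane. Put

$$\nabla^\perp=(-\partial_2,\partial_1),\qquad X_A=\frac{\nabla^\perp A}{\gamma},\qquad\{A,B\}=\frac{\partial_1A\,\partial_2B-\partial_2A\,\partial_1B}{\gamma}.$$

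Every planar null solution for $\gamma$ is some $X_A$, and $[X_A,X_B]=X_{\{A,B\}}$. The space $\mathcal P=\{A:X_A\in\mathfrak h\}$ is closed and is stable under $\{\cdot,\cdot\}$.

Choose coordinates with $\mu_1=(0,0)$, $\mu_2=(\lambda,0)$ and $\mu_3$ in the upper half-plane. Let $\triangle$ be the triangle with these vertices.

**Lemma 7.** *There is a probability measure $\nu$ on $\triangle$ such that*

$$\bar\Phi(x_1)\psi(x_2)\in\mathcal P,\qquad\psi(y)=\int\phi(y-m_2)\,\nu(dm).$$

*If the angle at $\mu_2$ is acute, then $\psi=\phi$.*

*Proof.* Write $\pi=(1-t-s,t,s)$. Eqn. 3 gives

$$J_t=J^{21}-sQ,\qquad J_s=J^{31}+tQ,\qquad Q=J^{21}+J^{32}+J^{13}.$$

The field $Q$ is the counterclockwise boundary of $\triangle$ convolved with $\gamma$. By Green's theorem $Q=-\nabla^\perp S$, where $S=\gamma*1_\triangle$. Eqn. 4 becomes

$$q_\pi[\mathcal D_t,\mathcal D_s]=\nabla^\perp H,\qquad H=\frac{\det(J_t,J_s)}{q_\pi}-2S.$$

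On the line $s=0$ this reads

$$H=W\,(J^{31})_2-tW\,\partial_1S-2S.\tag{9}$$

The map $T_t$ of Eqn. 8 satisfies $(q_\pi\circ T_t)\det\nabla T_t=\gamma$, so it pulls this bracket back to $X_{H\circ T_t}$. By Lemma 6, $H\circ T_t\in\mathcal P$ for all $t\ge0$.

We now send $t\to\infty$. Put $t=Z/\phi(Z-\lambda)$ and $z_1=Z+y/Z$, and let $Z\to\infty$. The limits below are locally uniform for complex $(y,z_2)$, so they hold with all derivatives. For fixed real $m$,

$$\frac{Z\,\bar\Phi(z_1-m)}{\phi(Z-m)}=\int_0^\infty e^{-(1-m/Z)(y+w)-(y+w)^2/(2Z^2)}\,dw\longrightarrow e^{-y}.$$

Since $\phi(Z)/\phi(Z-\lambda)\to0$, it follows that

$$G_t(z_1)\to e^{-y},\qquad ZtW\to1.\tag{10}$$

Let $N_Z=\int_\triangle\phi(Z-m_1)\,dm$. Along a subsequence, the probability measures $\phi(Z-m_1)\,dm/N_Z$ on $\triangle$ converge weakly to some $\nu$. This limit is supported where $m_1$ is largest, which is the single point $\mu_2$ if the angle there is acute. Since $\phi(z_1-m_1)/\phi(Z-m_1)\to e^{-y}$ uniformly on $\triangle$,

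$$S/N_Z\to e^{-y}\psi(z_2).$$

Moreover $|(J^{31})_2|/N_Z\le e^{\mathcal O(Z)}$ and $|W|\le e^{-Z^2/2+\mathcal O(Z)}$, so the first term of Eqn. 9 is negligible. Using $\partial_1=Z\partial_y$, we obtain

$$H/N_Z\to e^{-y}\psi(z_2)-2e^{-y}\psi(z_2)=-e^{-y}\psi(z_2).$$

By Eqns. 8 and 10 and the inverse function theorem, the $y$-coordinate of $T_tx$ tends to $-\log\bar\Phi(x_1)$, with all derivatives on compact sets. Hence $H\circ T_t/N_Z\to-\bar\Phi(x_1)\psi(x_2)$. ∎

**Lemma 8.** $\mathcal P=C^\infty(\mathbb R^2)$.

*Proof.* Every side of $\triangle$ has an acute angle at one end. Take any side, and label it so that the angle at $\mu_1$ is acute. Lemma 7 with $\mu_1$ and $\mu_2$ exchanged gives $p=\Phi(x_1)\phi(x_2)\in\mathcal P$. Without the exchange it gives

$$\psi(x_2)-p\,\eta(x_2)\in\mathcal P,\qquad\eta(y)=\frac{\psi(y)}{\phi(y)}=\int e^{m_2y-m_2^2/2}\,\nu(dm).$$

For $g=g(x_2)$ we have $\{p,g\}=g'$ and $\{p,pg\}=pg'$. Therefore $\psi^{(n)}-p\,\eta^{(n)}\in\mathcal P$ for all $n$.

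Let a compactly supported distribution $\Lambda$ annihilate $\mathcal P$. Define compactly supported distributions on $\mathbb R$ by $\Lambda_1(g)=\Lambda(g(x_2))$ and $\Lambda_2(g)=\Lambda(p\,g(x_2))$. Comparing Taylor coefficients gives an identity of entire functions,

$$h(\tau):=\Lambda_1(\psi(\cdot+\tau))=\Lambda_2(\eta(\cdot+\tau)).$$

The first expression has Gaussian decay on the real line, so the Fourier transform $\hat h$ is entire. The second has exponential type, so $\hat h$ has compact support by the Paley–Wiener theorem. Thus $0=\hat h(k)=\hat\psi(k)\hat\Lambda_1(-k)$. Both factors are entire and $\hat\psi(0)=1$, so $\Lambda_1=0$. By Hahn–Banach, every smooth function of $x_2$ lies in $\mathcal P$.

Applying this to two sides gives independent linear coordinates $y,y'$ such that $\mathcal P$ contains all smooth functions of either one. It then contains

$$\{g_1(y),g_2(y')\}=c\,g_1'(y)\,g_2'(y')/\gamma$$

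for a constant $c\ne0$. These functions span a dense subspace. ∎

### B.3 Higher dimensions

By Lemma 8, $\mathfrak h$ contains the infinitesimal rotation of each plane spanned by $\mu_j-\mu_1$ and $\mu_k-\mu_1$. These rotations span $\mathfrak{so}(D)$.

The polynomial fields in $\mathfrak h$ of degree at most $n$ form a finite-dimensional space that is stable under $\mathfrak{so}(D)$, and hence under $SO(D)$. The fields $X_{\gamma P}$, with $P$ a polynomial, are polynomial and are dense among planar null solutions. So $\mathfrak h$ contains the planar null solutions of every plane.

Pass to the coordinates $u_i=\Phi(z_i)$, in which null solutions are divergence-free fields on the open unit cube. We know that $u_j^n\partial_i\in\mathfrak h$ for $i\ne j$. For a monomial $P$ not involving $u_1$, and for $k\ge3$,

$$[u_k^m\partial_2,P\partial_1]=u_k^m(\partial_2P)\,\partial_1,$$

$$[P\partial_1,u_1^m\partial_2]=\partial_1(u_1^mP)\,\partial_2-\partial_2(u_1^mP)\,\partial_1.$$

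Starting from powers of $u_2$, the first identity yields every $P\partial_1$. The second, with permuted indices, then yields $(\partial_iA)\partial_j-(\partial_jA)\partial_i$ for every polynomial $A$. By the Poincaré lemma and polynomial approximation, $\mathfrak h$ contains every smooth null solution for $\gamma$.

Now let $\pi\in\Pi$, and let $T$ be transport along the segment to $\delta_1$. This is a density-preserving diffeomorphism onto its image. A compactly supported null solution $X$ for $q_\pi$ pushes forward to a compactly supported null solution for $q_1$, which lies in $\mathfrak h_{\delta_1}$. Lemma 6 and the continuity of $T^*$ give $X\in\mathfrak h_\pi$. Cutting off the potential in the Poincaré lemma shows that such fields are dense. Hence $\mathfrak h_\pi$ consists of all smooth null solutions for $q_\pi$.

### B.4 Proof of Theorem 1

For $m$ in the convex hull of the means, the ratio $\gamma(z-m)/q_\pi(z)$ is bounded, locally uniformly in $\pi\in\Pi$. Its derivatives in $z$ and $\pi$ are polynomials in ratios of the same kind. The fields $v_a$ and their brackets are therefore bounded in $z$, together with all their derivatives. In particular every $T_c$ is a diffeomorphism.

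After composing with one fixed path, we may assume $\pi'=\pi$. Let $\mathcal G$ be the closure of the set of maps $T_c$, where $c$ is a polygonal loop in $U$ based at $\pi$. It is closed under composition.

*Flows of null solutions belong to $\mathcal G$.* Let $X$ be a bracket of length $n$. The corresponding group commutator of the flows $\exp(\varepsilon\mathcal D_a)$ equals $\mathrm{id}+\varepsilon^nX+\mathcal O(\varepsilon^{n+1})$ [17]. By the bounds above, this holds in every norm $C^k(\mathbb R^D)$. Since translations commute, the weights traverse a closed polygon of diameter $\mathcal O(\varepsilon)$.

Take $\varepsilon=h^{1/n}$ and compose such commutators, absorbing scalar coefficients into the directions $a$. For any $X$ in the span of the brackets, this gives loops in $U$ whose maps satisfy $\Gamma_h=\mathrm{id}+hX+o(h)$ in every $C^k$. The Euler iterates $(\Gamma_{1/N})^N$ converge uniformly to $\exp X$. Their derivatives of each order are bounded by the discrete Gronwall inequality, so they converge as well.

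Thus $\exp X\in\mathcal G$. By Sec. B.3 and continuous dependence of flows, this extends to every compactly supported null solution. Piecewise constant approximation extends it to smooth time-dependent null solutions supported in a fixed compact set.

*These flows reproduce $F$ on any closed ball $B$.* This step is a form of Moser's argument [16]. Write $q=q_\pi$. Linearizing $F$ at a point and using the connectedness of $GL^+(D)$ gives a smooth isotopy from the identity to $F$. Cutting off its generator gives a compactly supported isotopy $F_\tau$ with $F_0=\mathrm{id}$ and $F_1=F$ near $B$.

Let $\sigma_\tau=(q\circ F_\tau)\det\nabla F_\tau$. The functions $q-\sigma_\tau$ have integral zero and are supported in a fixed open cube. Let $\mathcal B$ be a linear right inverse of the divergence on such functions that preserves compact support and smooth dependence on parameters. The function $q-\sigma_1$ is supported in the connected set $\mathbb R^D\setminus B$, so it equals $\nabla\cdot E$ for a field $E$ compactly supported there. Put

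$$E_\tau=\mathcal B(q-\sigma_\tau)+\tau\big(E-\mathcal B(q-\sigma_1)\big).$$

Then $\nabla\cdot E_\tau=q-\sigma_\tau$, $E_0=0$ and $E_1=E$. The flow of $E_\tau/((1-s)q+s\sigma_\tau)$ over $0\le s\le1$ is a map $M_\tau$ carrying $q$ to $\sigma_\tau$. So $F_\tau\circ M_\tau$ is a compactly supported isotopy that starts at the identity and preserves $q$. Its endpoint lies in $\mathcal G$ and agrees with $F$ on $B$. Since $B$ is arbitrary, $F\in\mathcal G$. ∎

### B.5 Proof of Corollary 2

The pairs $(\pi^i,\mathbf z^i)$ form a stationary Markov chain. By the ergodic theorem, it suffices to show that a bounded function satisfying $h(\pi^1,\mathbf z^1)=h(\pi^0,\mathbf z^0)$ almost surely is almost everywhere constant.

By Fubini's theorem, for almost every $\pi$ the function $h(\pi,\cdot)$ is invariant under almost every polygonal loop at $\pi$ with any given number of vertices. If measure-preserving maps converge pointwise to a measure-preserving map, their composition operators converge strongly in $L^2$. Invariance therefore extends to all polygonal loops. By Theorem 1 it extends to all orientation-preserving diffeomorphisms that preserve $q_\pi$.

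Around $N$ distinct points, choose disjoint charts in which $q_\pi$ is Lebesgue measure. Compactly supported divergence-free fields realize independent small translations in these charts. So $h(\pi,\cdot)$ is locally almost everywhere constant on the set of distinct $N$-tuples, which is connected for $D\ge2$. The resulting constant does not depend on $\pi$, because $\pi^0$ and $\pi^1$ are independent. ∎

## C Arbitrary Mixtures

### C.1 Proof of Proposition 3

Put $B_i=(J_a)_iJ_b-(J_b)_iJ_a$. The right side of Eqn. 4 is $\sum_i\partial_i(B_i/q_\pi)$, which vanishes for parallel fluxes.

Conversely, suppose it vanishes on an open set of weights. Then

$$q_\pi\sum_i\partial_iB_i=\sum_iB_i\,\partial_iq_\pi.$$

This identity is linear in $\pi$, so it also holds with $a$ in place of $\pi$. For the bounded function $g=q_a/q_\pi$, the two identities give

$$(J_a\cdot\nabla g)\,J_b=(J_b\cdot\nabla g)\,J_a.$$

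If $J_a$ and $J_b$ are independent at some point, then $J_a\cdot\nabla g=0$ nearby, and hence everywhere by analyticity. It follows that $\nabla\cdot(gJ_a)=-q_a^2/q_\pi$. An integrable field with integrable divergence has total divergence zero, so $q_a=0$. Linear independence gives $a=0$, contradicting $J_a\ne0$. ∎

### C.2 Proof of Theorem 4

We rotate the concentric spheres rapidly as the radius grows, which makes Eqn. 6 nearly true. A small deformation then makes it exact.

We may assume that the $q_j$ are linearly independent. Indeed, each of them is a combination of a maximal independent subset with coefficients summing to one, and such combinations preserve Eqn. 6. Choose $\chi_i\in C_c^\infty(\mathbb R^D\setminus\{0\})$ with $\int\chi_iq_j=\delta_{ij}$.

**Step 1: rotations.** Let $I$ be a compact interval and $g$ a continuous map from $I\times SO(D)$ to a Banach space. There are smooth paths $R:I\to SO(D)$, equal to the identity near the endpoints, for which $\int_Ig(r,R(r))\,dr$ is arbitrarily close to the Haar average $\int_I\int g(r,R)\,dR\,dr$. To see this, approximate the double integral by a Riemann sum and realize the sum by a piecewise constant path. Then smooth the jumps on a set of small measure, using the connectedness of $SO(D)$.

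Fix $\varepsilon>0$. On each interval $[n,n+1]$, $n\ge0$, apply this observation with tolerance $2^{-n}\varepsilon$ in $C^{n+2}(\mathbb S)$ to the finitely many functions

$$\omega\mapsto\rho_j(r,R\omega),\qquad\omega\mapsto\rho_j(r,R\omega)\chi_i(rR\omega).$$

Their Haar averages are constant in $\omega$. Joining the paths gives a smooth $R(r)$ for which

$$m_j^0(\omega)=\int_0^\infty\rho_j(r,R(r)\omega)\,dr,\qquad A_{ji}(\omega)=\int_0^\infty\rho_j(r,R(r)\omega)\,\chi_i(rR(r)\omega)\,dr$$

are smooth and satisfy

$$\|m_j^0-1\|_{C^2}\le4\varepsilon,\qquad\|A_{ji}-\delta_{ij}\|_{C^2}\le4\varepsilon.\tag{11}$$

Under the tail condition of the theorem, we instead set $R(r)$ equal to the identity beyond a large integer $n_0$. We take $n_0$ beyond the supports of the $\chi_i$ and such that $\int_{n_0}^\infty\|\rho_j\|_{C^2}\,dr<\varepsilon$. Smoothness and Eqn. 11 are then retained.

**Step 2: deformations.** Let $\mathcal X$ and $\mathcal Y$ be the spaces of $K$-tuples of mean-zero functions on $\mathbb S$, of Hölder class $C^{2,1/2}$ and $C^{0,1/2}$ respectively. By Schauder theory, the spherical Laplacian $\Delta:\mathcal X\to\mathcal Y$ is an isomorphism.

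For $u\in\mathcal X$ define, with gradients taken on the sphere,

$$w_r(\omega)=\sum_i\chi_i(rR(r)\omega)\nabla u_i(\omega),\qquad\Theta_r^u(\omega)=R(r)\frac{\omega+w_r(\omega)}{|\omega+w_r(\omega)|}.$$

There is $\kappa>0$, independent of the path $R$, such that every $\Theta_r^u$ is an orientation-preserving diffeomorphism of $\mathbb S$ when $\|u\|\le\kappa$. Put

$$m_j(u)=\int_0^\infty\rho_j(r,\Theta_r^u)\,\operatorname{Jac}\Theta_r^u\,dr.$$

By change of variables each $m_j(u)$ has mean one, so $M(u)=m(u)-1$ belongs to $\mathcal Y$. At $u=0$,

$$M(0)_j=m_j^0-1,\qquad(M'(0)h)_j=\sum_i\operatorname{div}(A_{ji}\nabla h_i).$$

The integrand defining $m_j$ is a smooth function of $r$, $R(r)$, $\omega$, $\nabla u(\omega)$ and $\nabla^2u(\omega)$. It contains no derivative of the path $R$, and it depends on $u$ only for $r$ in a fixed compact interval. Together with Eqn. 11, this gives

$$\|M(0)\|\le C\varepsilon,\qquad\|M'(0)-\Delta\|\le C\varepsilon,\qquad\sup_{\|u\|\le\kappa}\|M''(u)\|\le C,$$

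where $C$ is independent of $\varepsilon$ and $R$. For a suitable $C'$ and small $\varepsilon$, the map $u\mapsto u-\Delta^{-1}M(u)$ is therefore a contraction of the ball of radius $C'\varepsilon$ in $\mathcal X$. Its fixed point satisfies $m_j(u)=1$ for all $j$.

**Step 3: regularity.** The equation $M(u)=0$ is a second-order system with smooth nonlinearity. The principal coefficients of its linearization at $u$ differ from those of $\Delta$ by $\mathcal O(\varepsilon)$, so it is elliptic. A $C^{2,1/2}$ solution of such a system is smooth, by the interior Schauder estimates [18] applied to difference quotients and then iterated.

Define $\Psi(r\omega)=r\,\Theta_r^u(\omega)$. It is the identity near the origin and a diffeomorphism of each sphere, depending smoothly on the radius. It is thus a diffeomorphism of $\mathbb R^D$, and under the tail condition it is the identity outside a ball. Its derivative is block triangular in polar coordinates, so $\det\nabla\Psi=\operatorname{Jac}\Theta_r^u$. The identities $m_j(u)=1$ are exactly Eqn. 6. ∎

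### C.3 Proof of Corollary 5

Define

$$\hat J^j(x)=-x\int_0^1s^{D-1}p_j(sx)\,ds,\qquad J^j(\Psi(x))=\frac{\nabla\Psi(x)\,\hat J^j(x)}{\det\nabla\Psi(x)}.$$

These fields are smooth. We have $\nabla\cdot\hat J^j=-p_j$, and so $\nabla\cdot J^j=-q_j$ by change of variables. Hence $J^j-J^k$ solves Eqn. 2. It differs from the given flux by a divergence-free field that does not depend on $\pi$.

By Eqn. 6, the direction of a sample from $p_\pi$ is uniform, and Eqn. 7 inverts the conditional CDF of its radius. Thus $\mathcal T\sim q_\pi$. Implicit differentiation gives $\partial_a(r\omega)=\sum_ja_j\hat J^j/p_\pi$. Applying $\nabla\Psi$ gives $\partial_a\mathcal T=\sum_ja_jJ^j/q_\pi$, which is Eqn. 3 for the new fluxes.

For Normal and $t$-components, take $\Psi$ to be the identity outside a ball. There Eqn. 6 gives

$$(J^j-J^k)(r\omega)=\omega\,r^{1-D}\int_r^\infty s^{D-1}(q_j-q_k)(s\omega)\,ds.$$

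For large $r$, the contribution of $q_j$ is $\mathcal O(q_j(r\omega))$ if it is Normal, and $\mathcal O(r\,q_j(r\omega))$ if it is a $t$-density. By positivity on compact sets, $|J^j-J^k|\le C(q_j+q_k)$ everywhere in the Normal case, with an additional factor $1+|z|$ in the general case. The inequality $\pi_j\pi_k(q_j+q_k)\le q_\pi$ for $j\ne k$ now gives the stated bounds on $v^{\ell_j}$, uniformly in the weights. ∎
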